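\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\U}{\mathcal U}
\newcommand{\e}{{\rm e}}
\newcommand{\tr}{\operatorname{tr}}

\title{A Variance Identity for the Quartic Approximation\\
of the Tensor Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Tokcan, Gryak, Najarian and Derksen
for the degree 4 approximation of the spectral norm of a 3-way tensor. The
proof uses only the mean and variance of a weighted sum of squared Gaussians.
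It needs no invariant theory, no sum over pairings and no enumeration of
diagrams. We also show that their comparison of two quartic norms, proved
on average, holds for every tensor.
\end{abstract}

\section{Introduction}
The largest singular value of a matrix has an analogue for 3-way arrays, the
\emph{spectral norm}. It is the maximum of a trilinear form on a product of
spheres, and computing it is NP-hard (\cite{HL}). A tractable substitute is
obtained by replacing the maximum with an $L^d$ average for a fixed even $d$
(see \cite{Barvinok}). The main theorem of Tokcan, Gryak, Najarian and Derksen
\cite[Theorem~4.2]{TGND} expresses this average for $d=4$ through five
polynomial invariants of the tensor.

We will derive their formula from one identity for quadratic forms, which is
proved in Section~\ref{sec:quad}. In Section~\ref{sec:slices} we write the five
invariants in terms of matrix slices. The formula itself is
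Theorem~\ref{thm:main} in Subsection~\ref{sec:main}. Subsection~\ref{sec:sharp},
which is not needed for that theorem, treats the second quartic norm of
\cite{TGND}. There we strengthen the comparison between the two norms
(Proposition~\ref{prop:compare}) and condense the proof of the triangle
inequality (Proposition~\ref{prop:norm}).

\subsection{Notation and Preliminaries}
For vectors, matrices and tensors, $X\cdot Y$ is the entrywise inner product
and $\|X\|$ is the Euclidean (Frobenius) norm. The transpose of a matrix $X$ is
$X^t$. Throughout, $p,q,r\geq1$ are arbitrary and
$\T=(t_{ijk})\in\R^{p\times q\times r}$. For $m=1,2,3$, the \emph{flattening}
$T_{(m)}$ is the matrix with entries $t_{ijk}$ whose rows are labeled by the
$m$-th index and whose columns are labeled by the other two.

The spectral norm $\|\T\|_\sigma$ is the maximum of
$|\T\cdot(x\otimes y\otimes z)|$ over unit vectors $x,y,z$. Let $\mu$ be the
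uniform probability measure on $S^{p-1}\times S^{q-1}\times S^{r-1}$. The
\emph{degree $4$ approximation} of \cite{TGND} is defined by
\begin{equation}\label{eq:def}
\|\T\|_{\sigma,4}^4=\frac{I(\T)}{I(\e_1\otimes\e_1\otimes\e_1)},
\qquad
I(\T)=\int\big(\T\cdot(x\otimes y\otimes z)\big)^4\,d\mu .
\end{equation}

A \emph{standard Gaussian vector} $g$ has independent $N(0,1)$ entries, so
$\EE g_i^2=1$ and $\EE g_i^4=3$. Its distribution is invariant under orthogonal
maps. Hence its direction is uniform on the sphere and independent of its
length.

\subsection{Fourth moments of trilinear forms}
The proof in \cite{TGND} has three steps. The First Fundamental Theorem for
the orthogonal group shows that $\int x^{\otimes4}\,d\mu$ is a combination of
Brauer diagrams. A symmetry argument and a count of cycles determine the
coefficients. Finally, the product of three such integrals is expanded, and
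its 27 colored diagrams are collected into isomorphism classes. One can replace
the first two steps by Isserlis' pairing formula (\cite{Isserlis}), but the 27
diagrams then still have to be collected. The proof below has none of these
steps. Each of the five invariants arises exactly once, already with its final
coefficient.

The ingredients are not new. Lemma~\ref{lem:quad} is the textbook formula for
the second moment of a Gaussian quadratic form (see \cite{MP}). It is
equivalent to Isserlis' formula for four factors, but it follows directly from
diagonalization. Integrating out one Gaussian vector at a time is also
standard. Dartois and McKenna use this device to prove that the normalized
$L^d$ averages, for even $d$, bound the spectral norm from above
(\cite[Lemma~2.2]{DM}). The closest computation we know is that of Pellegrino
and Raposo (\cite[Theorem~2.5]{PR}). For tensors with entries $\pm1$, they
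average $\|M(x)M(x)^t\|^2$ over a sphere by integrating monomials, where $M(x)$
is a linear combination of slices. Up to normalization, this average is the
term $\EE\|S\|^2$ in \eqref{eq:chain} below.

\section{Gaussian quadratic forms}\label{sec:quad}
All of our integrals will be evaluated with the following identity.

\begin{lemma}\label{lem:quad}
If $Q$ is a real square matrix and $g$ is a standard Gaussian vector, then
\[
\EE\,(g^tQg)^2=(\tr Q)^2+\|Q\|^2+\tr(Q^2).
\]
For symmetric $Q$, the right-hand side is $(\tr Q)^2+2\|Q\|^2$.
\end{lemma}

\begin{proof}
Let $\lambda_i$ be the eigenvalues of the symmetric matrix $P=\frac12(Q+Q^t)$.
By orthogonal invariance, $g^tQg=g^tPg$ is distributed as
$\sum_i\lambda_ig_i^2$. So its mean is $\sum_i\lambda_i=\tr Q$, and its variance
is $2\sum_i\lambda_i^2=2\|P\|^2=\|Q\|^2+\tr(Q^2)$.
\end{proof}

\section{Computations with slices}\label{sec:slices}
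\subsection{The invariants of degree 4}
The formula of \cite{TGND} is stated with colored Brauer diagrams. A vertex
stands for a copy of $\T$, and a red, green or blue edge stands for summation
over a shared first, second or third index. Five diagrams occur, and we only
need the polynomials that they denote. Two disjoint triple edges denote
$\|\T\|^4$. The three \emph{frames} consist of two double edges joined by two
red, two green or two blue edges. They denote, respectively,
\begin{equation}\label{eq:F}
F_m=\|T_{(m)}T_{(m)}^t\|^2=\|T_{(m)}^tT_{(m)}\|^2,\qquad m=1,2,3.
\end{equation}
The \emph{tetrahedron} denotes
\begin{equation}\label{eq:K}
K=\sum_{i,i',j,j',k,k'}t_{ijk}\,t_{i'j'k}\,t_{i'jk'}\,t_{ij'k'}.
\end{equation}

\subsection{Products of slices}
For $1\leq j\leq q$, let $A_j=(t_{ijk})_{i,k}$ be the $j$-th slice of $\T$, a
$p\times r$ matrix. Put
\[
Q_{jj'}=A_jA_{j'}^t=\Big(\sum_k t_{ijk}\,t_{i'j'k}\Big)_{i,i'},
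\qquad G=\sum_jQ_{jj}.
\]
Then $G=T_{(1)}T_{(1)}^t$, the numbers $\tr Q_{jj'}$ are the entries of
$T_{(2)}T_{(2)}^t$, and the matrices $Q_{jj'}$ are the blocks of
$T_{(3)}^tT_{(3)}$. Summing over $k$ and $k'$ in \eqref{eq:K} gives
$(Q_{jj'})_{ii'}(Q_{jj'})_{i'i}$. Therefore
\begin{equation}\label{eq:dictionary}
\begin{gathered}
(\tr G)^2=\|\T\|^4,\qquad \|G\|^2=F_1,\\
\sum_{j,j'}(\tr Q_{jj'})^2=F_2,\qquad
\sum_{j,j'}\|Q_{jj'}\|^2=F_3,\qquad
\sum_{j,j'}\tr(Q_{jj'}^2)=K.
\end{gathered}
\end{equation}

\section{Quartic approximations of the spectral norm}
\subsection{The formula for $d=4$}\label{sec:main}

\begin{theorem}[{\cite[Theorem~4.2]{TGND}}]\label{thm:main}
Every $\T\in\R^{p\times q\times r}$ satisfies
\[
\|\T\|_{\sigma,4}^4=\frac{3\|\T\|^4+6F_1+6F_2+6F_3+6K}{27}.
\]
\end{theorem}

\begin{proof}
Replace the unit vectors $x,y,z$ in \eqref{eq:def} by independent standard
Gaussian vectors. This multiplies the numerator and the denominator by the
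same factor $\EE\|x\|^4\,\EE\|y\|^4\,\EE\|z\|^4$. The denominator becomes
$\EE(x_1y_1z_1)^4=27$, and the numerator becomes $\EE\xi^4$, where
\[
\xi=\T\cdot(x\otimes y\otimes z)=\Big(\sum_jy_jA_j^tx\Big)\cdot z.
\]
For fixed $x$ and $y$, the variable $\xi$ is a centered Gaussian with variance
$\|\sum_jy_jA_j^tx\|^2=y^tSy$, where $S$ is the symmetric matrix with entries
$x^tQ_{jj'}x$. Hence $\EE\xi^4=3\,\EE(y^tSy)^2$. We apply Lemma~\ref{lem:quad}
first in $y$ and then in $x$, and read off the result from
\eqref{eq:dictionary}:
\begin{align}
\EE\xi^4&=3\,\EE(\tr S)^2+6\,\EE\|S\|^2\label{eq:chain}\\
&=3\,\EE(x^tGx)^2+6\sum_{j,j'}\EE(x^tQ_{jj'}x)^2\notag\\
&=3\big(\|\T\|^4+2F_1\big)+6\big(F_2+F_3+K\big).\notag
\end{align}
Dividing by $27$ gives the theorem.
\end{proof}

\subsection{The second quartic norm}\label{sec:sharp}
The other approximation studied in \cite{TGND} is given by
\[
\|\T\|_\#^4=\tfrac15(F_1+F_2+F_3+2K).
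\]
The last two identities in \eqref{eq:dictionary} yield
\begin{equation}\label{eq:squares}
F_3\pm K=\tfrac12\sum_{j,j'}\|Q_{jj'}\pm Q_{jj'}^t\|^2.
\end{equation}
The four factors in \eqref{eq:K} are those with an even number of primes, so
$K$ is unchanged when the modes are permuted. Thus \eqref{eq:squares} has
analogues for $F_1$ and $F_2$. Also, $F_m$ is the sum of the fourth powers of
the singular values of $T_{(m)}$, while $\|\T\|^2$ is the sum of their squares.
It follows that
\begin{equation}\label{eq:order}
|K|\leq F_m\leq\|\T\|^4,\qquad m=1,2,3.
\end{equation}
In particular, $\|\T\|_\#$ is well defined.

\begin{proposition}\label{prop:compare}
Every tensor satisfies $\|\T\|_\sigma\leq\|\T\|_\#\leq\|\T\|_{\sigma,4}$. Both
inequalities are strict if $\T$ has rank greater than $1$.
\end{proposition}

\begin{proof}
The $F_m$ and $K$ are complete contractions, so they are unchanged by
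orthogonal changes of basis in the three modes. We may therefore assume that
$t_{111}=\|\T\|_\sigma$. The $(1,1)$ entries of $G$ and $Q_{11}$ are at least
$t_{111}^2$. So $F_1\geq t_{111}^4$, and \eqref{eq:squares} gives
$F_3+K\geq2t_{111}^4$. By symmetry, $F_2+K\geq2t_{111}^4$. The sum of these
three bounds is the first inequality. Equality forces $\|G\|=t_{111}^2$. Since
$G_{ii}=\sum_{j,k}t_{ijk}^2$, all entries of $\T$ other than $t_{111}$ then
vanish.

By Theorem~\ref{thm:main} and \eqref{eq:order},
\[
45\big(\|\T\|_{\sigma,4}^4-\|\T\|_\#^4\big)
=5\big(\|\T\|^4-K\big)+\sum_{m=1}^3(F_m-K)\geq0.
\]
Equality forces $F_m=\|\T\|^4$ for all $m$. Then every flattening has rank at
most $1$, and so does $\T$.
\end{proof}

Taking fourth powers and averaging over the unit sphere of
$\R^{p\times q\times r}$ gives the inequalities between expectations in
\cite[Proposition~4.8]{TGND}. If two of $p,q,r$ exceed $1$, then tensors of
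rank greater than $1$ exist, and by continuity those inequalities are strict.

\begin{remark}
For the normalized $n\times n$ matrix multiplication tensor, the table in
\cite[\S3.2]{TGND} lists $F_m=n^{-2}$ and $K=1$, in conflict with
\eqref{eq:order}. The correct value is $K=n^{-3}$: the tensor has $n^3$ nonzero
entries, each equal to $n^{-3/2}$, and only the terms with $(i',j',k')=(i,j,k)$
survive in \eqref{eq:K}.
\end{remark}

For completeness we include the remaining result of \cite{TGND} on
$\|\cdot\|_\#$. The proof is their Hessian argument, condensed by the use of
matrices.

\begin{proposition}[{\cite[Proposition~4.5]{TGND}}]\label{prop:norm}
The map $\T\mapsto\|\T\|_\#$ is a norm on $\R^{p\times q\times r}$.
\end{proposition}

\begin{proof}
The map is absolutely homogeneous, and it is positive on nonzero tensors by
Proposition~\ref{prop:compare}. So it suffices to show that its unit ball is
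convex, which holds if $h=F_1+F_2+F_3+2K$ is a convex function. Fix tensors $\T$
and $\U$, and let $c(f)$ be the coefficient of $s^2$ in $f(\T+s\U)$. We must
show that $c(h)\geq0$.

Put $W_m=T_{(m)}^tU_{(m)}+U_{(m)}^tT_{(m)}$. Expanding the last expression in
\eqref{eq:F} gives
\[
c(F_m)=\|W_m\|^2+2\|T_{(m)}U_{(m)}^t\|^2\geq\|W_m\|^2.
\]
The rows and columns of $W_m$ are labeled by pairs of indices. Rearrange its
entries by setting $W_m'(ab,a'b')=W_m(a'b,ab')$. Now $c(K)$ is a sum of six
terms, one for each way of replacing $\T$ by $\U$ in two factors of
\eqref{eq:K}. Any two factors share their index in exactly one mode. The inner
product $W_m\cdot W_m'$ is the sum of the four terms for which that mode is not
$m$. Summing over $m$ counts every term twice, so the Cauchy--Schwarz inequality
gives
\[
2c(K)=\sum_{m=1}^3W_m\cdot W_m'\geq-\sum_{m=1}^3\|W_m\|^2.
\]
Hence $c(h)\geq0$.
\end{proof}

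\section{Conclusion}
The five diagrams in the formula for $\|\cdot\|_{\sigma,4}$ are the terms of
one variance identity. Two come from the symmetric matrix $G$, and three come
from the products of slices $Q_{jj'}$. The difference between a frame and the
tetrahedron measures the failure of these products to be symmetric, and this
is what orders the two quartic norms at every tensor.

\begin{thebibliography}{9}

\bibitem{Barvinok}
A.~Barvinok, \emph{Estimating maximum by moments for functions on orbits},
arXiv:math/0201020, 2002.

\bibitem{DM}
S.~Dartois and B.~McKenna, \emph{A moment-based approach to the injective norm
of random tensors}, arXiv:2603.01342, 2026.

\bibitem{HL}
C.~J. Hillar and L.-H. Lim, \emph{Most tensor problems are NP-hard}, J. ACM, 60
(2013), Art.~45.

\bibitem{Isserlis}
L.~Isserlis, \emph{On a formula for the product-moment coefficient of any order
of a normal frequency distribution in any number of variables}, Biometrika, 12
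(1918), pp.~134--139.

\bibitem{MP}
A.~M. Mathai and S.~B. Provost, \emph{Quadratic Forms in Random Variables:
Theory and Applications}, Marcel Dekker, New York, 1992.

\bibitem{PR}
D.~Pellegrino and A.~Raposo Jr., \emph{Hilbertian Kahane--Salem--Zygmund
inequalities: extremizers and quantitative gaps}, arXiv:2608.08246, 2026.

\bibitem{TGND}
N.~Tokcan, J.~Gryak, K.~Najarian, and H.~Derksen, \emph{Algebraic methods for
tensor data}, SIAM J. Appl. Algebra Geom., 5 (2021), pp.~1--27. References to
statements and sections follow the preprint arXiv:2005.12988.

\end{thebibliography}
\end{document}
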